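# EFFICIENT JACKKNIFE EMPIRICAL LIKELIHOOD FROM THE RANKS OF TRIPLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Estimating equations built from U-statistics can eliminate a nuisance function without estimating it. We ask how large their order must be for no information to be lost, in the uncensored linear transformation model with a known smooth error density. We show that the orderings of triples suffice. This holds for generalized F errors, which include the normal, extreme value and logistic laws, if the linear index has a density bounded below on some interval. It also holds for errors with a nonvanishing characteristic function if the index has sufficiently heavy tails. Order two does not suffice in general. For analytic error densities and an atomless index, bounded pairwise equations are efficient under logistic and extreme value errors. Under any other error law they reduce to those of the probabilistic index model, and they are inefficient when the covariates are bounded and the signal is weak. Under normal errors they are inefficient at every signal strength. Under the conditions of the first result, a ridge version of the jackknife empirical likelihood based on triples attains the semiparametric efficiency bound and satisfies Wilks' theorem, for a fixed number of parameters.

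*Key words and phrases:* Estimating equations, jackknife empirical likelihood, probabilistic index model, ranks, semiparametric efficiency, transformation model, U-statistics.

## 1. Introduction

Many semiparametric models can be fitted by comparing observations with one another. Let $Z_1,\dots,Z_n$ be independent with common law $P$. A system of U-type estimating equations of order $k$ for $\theta\in\mathbb R^p$ is based on

$$U_n(\theta)=\binom nk^{-1}\sum_{i_1<\dots<i_k}h(Z_{i_1},\dots,Z_{i_k};\theta),\tag{1.1}$$

where the symmetric kernel $h$ has mean zero at the true value $\theta_0$. A leading example is the linear transformation model for $Z=(X,Y)$,

$$H(Y)=\theta_0^TX+\varepsilon .\tag{1.2}$$

Here $H$ is an unknown increasing homeomorphism of $\mathbb R$, and $\varepsilon$ is independent of $X$ with known distribution function $F$ and density $f$. Normal errors give the nonparametric Box–Cox model, extreme value errors the Cox model, and logistic errors the proportional odds model. The probability that $Y_1<Y_2$ given the covariates does not involve $H$. This yields the pairwise equations of Cheng, Wei and Ying (1995) and the probabilistic index model (PIM) of Thas et al. (2012).

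The jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) gives likelihood ratio inference for (1.1). Li et al. (2023) let the numbers of parameters and equations diverge, added a penalty, and applied the method to PIM equations under normal and extreme value errors. Their estimator is optimal for the equations it is given, which leaves open whether those equations contain all the information in the model. For ordinary conditional moment restrictions, empirical likelihood with a growing number of equations is fully efficient (Donald, Imbens and Newey (2003)). In (1.2), however, a single observation yields no nontrivial bounded estimating function, so the order of the equations matters as well as their number.

Earlier work treats the two extremes. Vermeulen et al. (2023) studied efficient estimation within the PIM, which specifies only pairwise probabilities. Bickel and Ritov (1997) showed that, under regularity conditions, the ranks of all $n$ responses carry the full information in (1.2); see also Hoff and Basu (2026). Efficient estimators can also be obtained by estimating $H$ (Zeng and Lin (2006)). Since the rank likelihood has order $n$, one might expect the order to have to diverge, at least for normal errors. We show that it does not. There are three main results.

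(1). The orderings of triples are fully efficient under either of two conditions on the error law and the index $\theta_0^TX$ (Theorem 2). The first condition covers normal, extreme value and logistic errors whenever the index has a density bounded below on some interval.

(2). For analytic $f$ and an atomless index, we determine what bounded equations of order two can achieve, whether or not they are based on ranks. They are efficient for logistic and extreme value errors. For all other errors they are PIM equations (Theorem 3). With bounded covariates and a vanishing signal, the limiting efficiency of these is at most that of the Wilcoxon test, which can be arbitrarily small. For normal errors they lose information at every $\theta_0\ne0$ (Theorem 4).

(3). Under the conditions of (1), a ridge JEL based on triples is efficient and satisfies Wilks' theorem for fixed $p$. With a bounded, well-conditioned design and a fixed active set, a screening step extends this to $\log p=o(n)$ (Theorem 5).

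The special role of triples has precedents in identification problems. Yellott (1977) showed that choices among three objects determine a Thurstone error law with nonvanishing characteristic function, although paired comparisons do not. Pfeffer, Seigal and Sturmfels (2019) recovered paths in finite-dimensional families from their third-order iterated integrals. Efficiency requires a different statement, because it concerns all square integrable perturbations of the conditional laws of $Y$.

Section 2 sets up the JEL with infinitely many equations. Section 3 determines the order needed for efficiency. Section 4 constructs the efficient estimator, and Section 5 discusses examples and limitations. The proofs are collected in the Supplementary Material at the end.

## 2. JEL with Infinitely Many Estimating Equations

Let $h=(h_1,h_2,\dots)$ take values in $\ell^2$. The pseudo-values are $\widehat V_i(\theta)=nU_n(\theta)-(n-1)U_{n-1}^{(-i)}(\theta)$, where $U_{n-1}^{(-i)}$ omits $Z_i$. Their covariance operator has no bounded inverse, so we penalize the Lagrange multiplier:

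$$l_n(\theta)=\sup_{\lambda\in\ell^2}\Big[\sum_{i=1}^n\log\{1+\langle\lambda,\widehat V_i(\theta)\rangle\}-\frac{n\alpha_n}2\|\lambda\|^2\Big],\tag{2.1}$$

with $\log x=-\infty$ for $x\le0$. The maximizer lies in the span of the pseudo-values, so (2.1) is a concave program in at most $n$ variables. This regularization follows Carrasco and Florens (2000) and is related to the penalized empirical likelihood of Lahiri and Mukhopadhyay (2012). We use it as a tool.

The Hájek projection of $h$ is $g(z)=kEh(z,Z_2,\dots,Z_k;\theta_0)$. We assume the following.

**C1.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. The kernel is twice continuously differentiable in $\theta$, and it and these derivatives are uniformly bounded in norm.

**C2.** The mean $\mu(\theta)=Eh$ vanishes only at $\theta_0$. Its derivative $D$ at $\theta_0$ has rank $p$, and $D=-E\{g(Z)\dot\ell(Z)^T\}$ for some $\dot\ell\in L^2(P)^p$.

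Let $\tilde\ell$ be the projection of $\dot\ell$ on the closed span of the coordinates of $g$. By C2, $I=E\tilde\ell\tilde\ell^T$ is nonsingular.

**Theorem 1.** *Assume C1 and C2, with $P$, $p$ and $k$ fixed. Let $\alpha_n\to0$ and $n\alpha_n^5\to\infty$, and let $\hat\theta$ minimize $l_n$ over $\Theta$. Then*

$$\sqrt n(\hat\theta-\theta_0)=I^{-1}n^{-1/2}\sum_{i=1}^n\tilde\ell(Z_i)+o_p(1).$$

*Moreover, for every $q\times p$ matrix $L$ of rank $q$,*

$$2\Big\{\min_{L\theta=L\theta_0}l_n(\theta)-l_n(\hat\theta)\Big\}\xrightarrow{d}\chi^2_q .$$

The efficiency of the JEL is therefore decided by the closed span of the Hájek projections.

## 3. The Order Needed for Efficiency

Consider model (1.2), and put $T=\theta_0^TX$ and $\psi=-f'/f$.

**C3.** The density $f$ is positive and has a bounded continuous derivative, and $I_f=E\psi(\varepsilon)^2<\infty$. Also $E\|X\|^2<\infty$, and $\operatorname{Var}(X)$ is nonsingular.

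All the classes of kernels below are invariant under increasing homeomorphisms of the response scale. We may therefore take the true $H$ to be the identity. Let $\mathcal S=\{s\in L^2(P):E(s\mid X)=0\}$. The tangent space for $H$ is

$$\mathcal N=\text{the closure of }\{a'(Y)-a(Y)\psi(\varepsilon):a\in C_c^\infty(\mathbb R)\}.$$

Let $\mathcal E$ be the orthogonal complement of $\mathcal N$ in $\mathcal S$. The efficient score $\ell^*$ is the projection of $\dot\ell=X\psi(\varepsilon)$ on $\mathcal E$. The semiparametric variance bound is the inverse of $I^*=E\ell^*\ell^{*T}$ (Bickel et al. (1993)).

Call a bounded symmetric Borel kernel *nuisance-free* if, at $\theta_0$, its conditional mean given the covariates is zero for all covariate values and every $H$. The *rank kernels* are the symmetrizations of

$$w(X_1,\dots,X_k)\big[1\{Y_1<\dots<Y_k\}-\pi_{\theta_0}(X_1,\dots,X_k)\big],\tag{3.1}$$

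where $w$ is bounded and $\pi_\theta$ is the conditional probability of the displayed ordering. They are nuisance-free, and for $k=2$ they give the PIM equations with arbitrary weights.

Let $\mathcal U_k$ and $\mathcal R_k$ be the closed spans of the Hájek projections of the nuisance-free kernels and of the rank kernels of order $k$, respectively. Differentiating the unbiasedness identity with respect to $H$ gives

$$\mathcal R_k\subset\mathcal U_k\subset\mathcal E .$$

Both sequences of spaces increase with $k$. Let $I_k^R$ and $I_k^U$ be the covariance matrices of the projections of $\dot\ell$ on $\mathcal R_k$ and $\mathcal U_k$. Then $I_k^R\le I_k^U\le I^*$.

The *generalized F family* (Prentice (1975)) consists, up to location, scale and reflection, of the densities proportional to

$$e^{-y^2/2},\qquad \exp(\kappa_1y-e^y),\qquad e^{\kappa_1y}(1+e^y)^{-\kappa_1-\kappa_2},\qquad \kappa_1,\kappa_2>0.\tag{3.2}$$

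These are the normal, log-gamma and log-F densities. The extreme value law is the second with $\kappa_1=1$, and the logistic law is the third with $\kappa_1=\kappa_2=1$.

**C4.** One of the following holds.

(a) The density $f$ is generalized F, and the law of $T$ dominates a positive multiple of Lebesgue measure on a bounded open interval $\mathcal J$.

(b) The characteristic function of $\varepsilon$ has no real zero, and $T$ has a density $p_T$ with $\int P(|\varepsilon|\ge|t|-c)/p_T(t)\,dt<\infty$ for every $c>0$. In this case we put $\mathcal J=\mathbb R$.

Condition C4 involves the covariates only through the scalar $T$.

**Theorem 2.** *Under C3 and C4, $\mathcal R_3=\mathcal E$. In particular, $I_3^R=I^*$.*

Because the two spaces coincide, triples also carry the efficient information for any further smooth parameter, such as a shape parameter of the error law.

We next turn to order two. Below, "logistic" and "extreme value" allow any location, scale and reflection.

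**Theorem 3.** *Assume C3, and let $f$ be real analytic.*

*(i) If $f$ is logistic or extreme value, then $\mathcal U_2=\mathcal E$.*

*(ii) If $f$ is neither and $T$ has no atoms, then every nuisance-free kernel of order two is almost surely equal to a rank kernel. Hence $\mathcal U_2=\mathcal R_2$.*

The next result locates the loss of the pairwise rank equations.

**Theorem 4.** *Assume C3.*

*(i) Fix the law of $X$ and a vector $e\ne0$, and let $\theta_0=\eta e$. Suppose that $X$ is bounded, or that $\sup_{|y-y'|\le c}f(y)^2/f(y')<\infty$ for every $c$. Then*

$$\limsup_{\eta\to0}\frac{e^TI_2^Re}{e^TI^*e}\le\frac{12(\int f^2)^2}{I_f},\tag{3.3}$$

*and the right side is less than one unless $f$ is logistic.*

*(ii) If $f$ is normal and $\theta_0\ne0$, then $\theta_0^TI_2^R\theta_0<\theta_0^TI^*\theta_0$. If in addition $X$ has finite support, the same strict inequality holds for $I_k^R$, for every $k$.*

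*(iii) Under C4, $e^TI_2^Re=e^TI^*e$ whenever $E(e^TX\mid T)$ is constant.*

Part (ii) shows that Theorem 2 needs some condition on the design. Part (iii) shows that $I^*-I_2^R$ has rank at most one when $E(X\mid T)$ is linear. Theorems 2–4 immediately give the smallest order $k$ for which $I_k^U=I^*$.

**Corollary 1.** *Assume C3. Let $f$ be generalized F, let $\theta_0=\eta e$ with $\eta\ne0$, and let $e^TX$ have a density that is bounded below by a positive constant on some interval. The smallest efficient order is*

*(i) two, for logistic and extreme value errors;*

*(ii) three, for normal errors;*

*(iii) at most three for all other errors in the family, and exactly three if $X$ is bounded and $|\eta|$ is small enough.*

## 4. Efficient JEL and Variable Selection

For $x=(x_1,x_2,x_3)\in\mathbb R^{3p}$ and multi-indices $\nu$, put $w_\nu(x)=x^\nu e^{-\|x\|^2}/\sqrt{\nu!}$. Let $h_\nu(\cdot;\theta)$ be the symmetrization of $w_\nu[1\{Y_1<Y_2<Y_3\}-\pi_\theta]$, where

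$$\pi_\theta(x)=\int F\{y+\theta^T(x_2-x_1)\}\,[1-F\{y+\theta^T(x_2-x_3)\}]\,f(y)\,dy.$$

We call (2.1) with $h=(h_\nu)$ the *triple JEL*. No infinite sum has to be evaluated, because $\sum_\nu w_\nu(x)w_\nu(x')=\exp(x^Tx'-\|x\|^2-\|x'\|^2)$.

When $p=p_n$ is large, we first screen the covariates. Let $G$ be the distribution function of $\varepsilon_1-\varepsilon_2$, and let $\Psi(t)=\int_0^tG$. Let $\tilde\theta$ minimize

$$\frac1{n(n-1)}\sum_{i\ne j}\big[\Psi\{\theta^T(X_j-X_i)\}-1\{Y_i<Y_j\}\,\theta^T(X_j-X_i)\big]\tag{4.1}$$

subject to $\|\theta\|_1\le R$. Select $\hat S=\{j:|\tilde\theta_j|>(n^{-1}\log 2p_n)^{1/5}\}$, and apply the triple JEL to the selected covariates, with $\Theta$ the $\ell_1$-ball of radius $R$.

**Theorem 5.** *Assume C3 and C4, and let $\alpha_n\to0$ and $n\alpha_n^5\to\infty$.*

*(i) Let $P$ and $p$ be fixed, and let $\theta_0$ be interior to a compact convex $\Theta$. The triple JEL satisfies the conclusions of Theorem 1 with $\tilde\ell=\ell^*$ and $I=I^*$.*

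*(ii) Let $\log p_n=o(n)$ and $\|\theta_0\|_1<R$. Suppose that the coordinates of $X$ are uniformly bounded and that the eigenvalues of $\operatorname{Var}(X)$ are bounded away from zero. Suppose also that the support $S$ of $\theta_0$, the vector $\theta_{0,S}$ and the law of $X_S$ do not depend on $n$. Then $P(\hat S=S)\to1$, and the conclusions of (i) hold for $\theta_{0,S}$, with the efficient score and information of the model in which $S$ is known.*

The oracle in (ii) is thus the semiparametrically efficient estimator in the true submodel.

## 5. Examples and Limitations

Li et al. (2023) simulate from a normal linear model and an exponential model. In both, the index is a combination of a Bernoulli variable and a uniform variable, so it is atomless and satisfies C4(a).

In their normal model, no bounded nuisance-free equations of order two are efficient, however many are used, whereas the triple JEL is efficient. In their exponential model the triple JEL is again efficient. Order two also suffices there, through the kernels (S.8), which use the values of the responses as well as their order.

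Table 1 evaluates (3.3). Its last row shows that the gain from passing from pairs to triples can be arbitrarily large.

**Table 1.** Weak-signal upper bound on the efficiency of pairwise rank equations.

| Error law | Right side of (3.3) | Also bounds $I_2^U$ (atomless index)? |
|---|---|---|
| Normal | $3/\pi$ | Yes |
| Extreme value | $3/4$ | No |
| Log-gamma, shape $\kappa\ne1$ | $12\,\Gamma(2\kappa)^2/\{16^{\kappa}\kappa\,\Gamma(\kappa)^4\}\sim3\kappa$ as $\kappa\to0$ | Yes |

We have not proved Theorem 2 for an arbitrary error density with bounded covariates. We also do not treat censoring or a growing active set, and the results are asymptotic, with no finite-sample rule for choosing $\alpha_n$.

## Supplementary Material

### S1. Proof of Theorem 1

Write $\alpha=\alpha_n$ and $\delta=(n\alpha)^{-1/2}$. Let $U_{n,i}$ be the average of $h$ over the subsets containing $i$. Then

$$\widehat V_i=\{k(n-1)U_{n,i}-n(k-1)U_n\}/(n-k).$$

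So the pseudo-values average to $U_n$, are uniformly bounded and Lipschitz in $\theta$, and satisfy $E\|\widehat V_i(\theta_0)-g(Z_i)\|^2=O(n^{-1})$. Put $\xi_n=n^{-1/2}\sum_i g(Z_i)$. The Hoeffding decomposition and Taylor's formula give, uniformly in $\theta$,

$$U_n(\theta)=n^{-1/2}\xi_n+D(\theta-\theta_0)+O_p(n^{-1}+\|\theta-\theta_0\|^2).\tag{S.1}$$

Since $\log(1+x)\le x$, we have $l_n\le n\|U_n\|^2/(2\alpha)$, and the supremum in (2.1) can be restricted to $\|\lambda\|\le2\|U_n\|/\alpha$. Taking $\lambda$ to be a small fixed multiple of $U_n$ gives $l_n\ge cn\|U_n\|^2$ for some $c>0$. Both minimizers in the theorem satisfy $l_n(\theta)\le l_n(\theta_0)$, and hence $\|U_n(\theta)\|=O_p(\delta)$. They are consistent, by C2 and the uniform convergence of $U_n$ to $\mu$. By (S.1), they are within $O_p(\delta)$ of $\theta_0$.

Fix $M$, and work uniformly on $\|\theta-\theta_0\|\le M\delta$. Let $\Sigma=E(g\otimes g)$ and $\Omega=(\Sigma+\alpha)^{-1/2}$. We have $\|n^{-1}\sum_i\widehat V_i\otimes\widehat V_i-\Sigma\|=O_p(\delta)$, and the relevant $\lambda$ have norm $O_p(\delta/\alpha)=o_p(1)$. For these $\lambda$, the objective in (2.1) equals

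$$n\langle\lambda,U_n\rangle-\tfrac n2\{1+O_p(\delta/\alpha)\}\langle\lambda,(\Sigma+\alpha)\lambda\rangle .$$

It follows that $l_n=\frac n2\|\Omega U_n\|^2\{1+O_p(\delta/\alpha)\}$.

Define $\mathsf G:\ell^2\to L^2(P)$ by $\mathsf G\lambda=\langle\lambda,g\rangle$. Then $\Sigma=\mathsf G^*\mathsf G$ and $D=-\mathsf G^*\dot\ell$, so $\|\Omega D\|=O(1)$. With $u=\sqrt n(\theta-\theta_0)$, (S.1) gives

$$\sqrt n\,\Omega U_n=\Omega\xi_n+\Omega Du+O_p(\delta/\alpha),$$

and the first two terms on the right are $O_p(\alpha^{-1/2})$. Hence

$$l_n=\tfrac12\|\Omega\xi_n+\Omega Du\|^2+O_p(\delta/\alpha^2),$$

where $\delta/\alpha^2=(n\alpha^5)^{-1/2}\to0$.

By the spectral theorem, $\mathsf G\Omega^2\mathsf G^*$ converges strongly to the projection on the closure of the range of $\mathsf G$. Therefore $D^*\Omega^2D\to I$ and $D^*\Omega^2\xi_n=-\Delta_n+o_p(1)$, where $\Delta_n=n^{-1/2}\sum_i\tilde\ell(Z_i)$. We obtain, uniformly,

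$$l_n(\theta)=\tfrac12\|\Omega\xi_n\|^2-u^T\Delta_n+\tfrac12u^TIu+o_p(1).$$

Since $\Delta_n\xrightarrow{d}N(0,I)$, minimizing with and without the constraint $Lu=0$ proves both assertions. ∎

### S2. Preliminary lemmas

An affine change of $\varepsilon$ can be absorbed into $H$ and $\theta_0$, after reversing the sign of $Y$ if necessary. We therefore use the standard forms (3.2) when they apply. For a function $\phi$, write $\phi_t(y)=\phi(y-t)$. Unmarked integrals are over $y\in\mathbb R$.

For $s\in\mathcal S$ and $t=\theta_0^Tx$, define

$$A_x(y)=\int_{-\infty}^ys(x,z)f_t(z)\,dz.$$

This is the perturbation of the conditional distribution function in the direction $s$. For almost every $x$, it is continuous, vanishes at $\pm\infty$, and is bounded by $E(s^2\mid X=x)^{1/2}$.

**Lemma 1.** *We have $s\in\mathcal N$ if and only if there is a function $a$ such that $A_x=af_t$ for almost every $x$. In that case $a$ is locally absolutely continuous and $s=a'-a\psi_t$.*

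*Proof.* The generators of $\mathcal N$ have this form. If a sequence of them converges in $L^2(P)$, then along a subsequence the functions $A_x$ converge uniformly for almost every $x$. So the limit has this form too.

Conversely, let $A_x=af_t$. Then $a$ has a locally square integrable derivative, and $s=a'-a\psi_t$. Let $q=Ef_T$ be the density of $Y$, and put $b=aq=EA_X$. Then $b(\pm\infty)=0$ and

$$s=b'/q-(b/q)(q'/q+\psi_t).$$

The first term is $E(s\mid Y)$, so both terms are in $L^2(P)$.

Replace $b$ by $b_\eta=\operatorname{sign}(b)(|b|-\eta)_+$. We have $|b_\eta|\le|b|$ and $b_\eta'=b'1\{|b|>\eta\}$, and $b'=0$ almost everywhere on $\{b=0\}$. By dominated convergence, the resulting functions tend to $s$ in $L^2(P)$ as $\eta\downarrow0$.

Finally, $b_\eta/q$ has compact support and a square integrable derivative. Its mollifications converge uniformly, and their derivatives converge in $L^2(\mathbb R)$. Since $q$ is bounded and $I_f<\infty$, this gives $s\in\mathcal N$. ∎

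If $g$ is the Hájek projection of the symmetrization of a kernel $h_0$, then $E(gs)=E\{h_0\sum_js(Z_j)\}$. Hence $s\in\mathcal S$ is orthogonal to $\mathcal R_k$ if and only if

$$E\Big[1\{Y_1<\dots<Y_k\}\sum_{j=1}^ks(Z_j)\,\Big|\,X_1,\dots,X_k\Big]=0\quad\text{almost surely}.$$

For $k=2$, this says

$$\int A_{x_1}f_{t_2}=\int A_{x_2}f_{t_1}\quad\text{for almost all }(x_1,x_2).\tag{S.2}$$

Let $\bar s=E(s\mid T,Y)$. Define $B_t$ from $\bar s$ as $A_x$ was defined from $s$, so that $B_t=E(A_X\mid T=t)$. With $\sigma(t)^2=E(\bar s^2\mid T=t)$, the Cauchy–Schwarz inequality gives

$$|B_t|\le\sigma(t)\{F_t(1-F_t)\}^{1/2},\qquad E\sigma(T)^2<\infty.\tag{S.3}$$

Now let $s\perp\mathcal R_3$, so that also $s\perp\mathcal R_2$. Add the identities for the two orderings in which $Y_3$ is largest, integrate by parts, and condition on the indices. Together with (S.2), this gives, for almost all $t,u,v$ under the law of $T$,

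$$\int B_tf_u=\int B_uf_t,\tag{S.4}$$

$$\int(B_tF_u+F_tB_u)f_v=\int B_v\,(F_tF_u)'.\tag{S.5}$$

Under C4, these identities also hold for Lebesgue almost all arguments in $\mathcal J$.

**Lemma 2.** *Suppose that $\int|\gamma|f_t<\infty$ and $\int\gamma f_t=0$ for almost every $t$ in an open interval. Then $\gamma=0$ almost everywhere in each of the following cases:*

*(a) $f$ is generalized F;*

*(b) the interval is $\mathbb R$, $\gamma$ is bounded, and the Fourier transform $\hat f$ has no zero.*

*Proof.* For the first two densities in (3.2), the integral is a nonzero factor times a Laplace transform, with argument $t$ or $e^{-t}$. Uniqueness of Laplace transforms applies. For the third, put $m=\kappa_1+\kappa_2$, substitute

$$(e^t+e^y)^{-m}=\Gamma(m)^{-1}\int_0^\infty z^{m-1}e^{-z(e^t+e^y)}\,dz,$$

and apply uniqueness twice. Part (b) follows from Wiener's theorem that the translates of $f$ span a dense subspace of $L^1(\mathbb R)$ when $\hat f$ has no zero (Rudin (1991, Chap. 9)). ∎

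The next lemma is the key step. It says that a perturbation which triples cannot detect must preserve, at each point $y$, the quadratic relations among the translates of $F$.

**Lemma 3.** *Assume C4, and let $s\in\mathcal S$ be orthogonal to $\mathcal R_3$. Let $K$ be a function on $\mathcal J^2$ with $\iint|K(t,u)|\{1+\sigma(t)+\sigma(u)\}\,dt\,du<\infty$. If $\iint K(t,u)F_t(y)F_u(y)\,dt\,du=0$ for every $y$, then*

$$\iint K(t,u)\{B_t(y)F_u(y)+F_t(y)B_u(y)\}\,dt\,du=0\quad\text{for every }y.$$

*Proof.* Call the last integral $\gamma(y)$. It is bounded and continuous, by (S.3). Multiply (S.5) by $K(t,u)$ and integrate. The right side vanishes, by Fubini's theorem and the derivative in $y$ of the hypothesis. So $\int\gamma f_v=0$ for almost every $v\in\mathcal J$, and Lemma 2 applies. ∎

### S3. Proof of Theorem 2

Let $s\in\mathcal S$ be orthogonal to $\mathcal R_3$. We must show that $s\in\mathcal N$. It is enough to find a continuous function $a$ such that

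$$B_t=af_t\quad\text{for almost every }t\in\mathcal J.\tag{S.6}$$

Indeed, condition (S.2) on $(X_1,T_2)$. For almost every $x$, (S.6) then gives $\int(A_x-af_t)f_u=0$ for almost every $u\in\mathcal J$. The integral converges absolutely because $af_u=B_u$ is bounded. Under C4(b), $af_t=B_t$ is bounded as well. Lemma 2 gives $A_x=af_t$, and Lemma 1 gives $s\in\mathcal N$.

**Proof of (S.6) under C4(a).**

*Step 1: a differential relation.* For the three densities in (3.2), $\psi(y)$ equals

$$y,\qquad e^y-\kappa_1,\qquad(\kappa_1+\kappa_2)\frac{e^y}{1+e^y}-\kappa_1,$$

so $\psi'>0$. In the first case put $Q(\xi,\zeta)=\xi-\zeta+t-u$. In the other two put

$$Q(\xi,\zeta)=e^t(\xi+\kappa_1)\{1-\rho(\zeta+\kappa_1)\}-e^u(\zeta+\kappa_1)\{1-\rho(\xi+\kappa_1)\},$$

with $\rho=0$ and $\rho=1/(\kappa_1+\kappa_2)$, respectively. In every case $Q$ is affine in each argument, its coefficients do not involve $y$, and $Q(\psi_t(y),\psi_u(y))=0$.

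Let $Q_\xi$ and $Q_\zeta$ be the partial derivatives of $Q$ at $(\psi_t(y),\psi_u(y))$. Then $Q_\xi>0$, and differentiation in $y$ gives

$$Q_\xi\psi_t'+Q_\zeta\psi_u'=0.\tag{S.7}$$

Since $\partial_tF_t=-f_t$ and $\partial_tf_t=\psi_tf_t$, the operator $\mathcal D=Q(\partial_t,\partial_u)\partial_t\partial_u$, with coefficients written on the left, annihilates $F_t(y)F_u(y)$ for every $y$. Apply Lemma 3 with $K=\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint and $\chi\in C_c^\infty(\mathcal J^2)$. For each $y$ we obtain

$$\mathcal D\{B_t(y)F_u(y)+F_t(y)B_u(y)\}=0$$

as a distribution on $\mathcal J^2$.

*Step 2: solving the equation.* Fix $y$, and define a distribution $\gamma$ on $\mathcal J$ by $\partial_tB_t(y)=f_t(y)\gamma(t)$. The equation becomes

$$Q(\partial_t,\partial_u)\big[f_tf_u\{\gamma(t)+\gamma(u)\}\big]=0.$$

By the product rule, this is $Q_\xi\dot\gamma(t)+Q_\zeta\dot\gamma(u)=0$, where $\dot\gamma$ is the derivative of $\gamma$. By (S.7), $\dot\gamma(t)/\psi_t'(y)=\dot\gamma(u)/\psi_u'(y)$, so both sides are constant. Integrating twice gives

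$$B_t(y)=c_0(y)+c_1(y)F_t(y)+a(y)f_t(y)\quad\text{for almost every }t\in\mathcal J.$$

As functions of $t$, the three functions $1$, $F_t(y)$ and $f_t(y)$ are linearly independent, because $\psi'>0$. The coefficients solve the normal equations in $L^2(\mathcal J)$, and so are continuous in $y$. By considering rational $y$, we see that one null set of $t$ serves for all $y$.

*Step 3: $c_1=0$.* For almost all $(t,u)\in\mathcal J^2$, the function

$$\Delta_{tu}=B_tf_u-B_uf_t=c_0(f_u-f_t)+c_1(F_tf_u-F_uf_t)$$

satisfies $\int|\Delta_{tu}|\le\sigma(t)+\sigma(u)$, and $\int\Delta_{tu}=0$ by (S.4). Applying $\partial_t\partial_u$ to the right side gives $c_1f_tf_u(\psi_t-\psi_u)$.

Direct calculation shows that $\psi_t-\psi_u=d(u-t)(\psi_t'\psi_u')^{1/2}$, where $d(z)=z$ in the normal case and $d(z)=2\sinh(z/2)$ otherwise. Moreover, $\phi=f\sqrt{\psi'}$ is proportional to a generalized F density, with any shape parameters increased by $1/2$. For a nonnegative $\chi\in C_c^\infty(\mathcal J^2\cap\{t<u\})$,

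$$\iint(\partial_t\partial_u\chi)\,\Delta_{tu}(y)\,dt\,du=c_1(y)\iint\chi\,d(u-t)\,\phi_t(y)\phi_u(y)\,dt\,du.$$

The left side is integrable in $y$, with integral zero. The integrand on the right is nonnegative. The theorems of Tonelli and Fubini therefore give $\int|c_1|\phi_t\phi_u<\infty$ and $\int c_1\phi_t\phi_u=0$ for almost all $t<u$ in $\mathcal J$. Fix a typical $t$ and apply Lemma 2(a), with $\phi$ in place of $f$. This gives $c_1=0$.

*Step 4: $c_0=0$.* For $t\ne u$, the ratio $f_u/f_t$ is strictly monotone in $y$ and takes the value one. It is therefore bounded away from one outside a compact set. Integrability of $\Delta_{tu}=c_0(f_u-f_t)$ now gives $\int|c_0|f_t<\infty$, and $\int c_0f_t$ equals a constant $c$ for almost every $t\in\mathcal J$. By Lemma 2(a), $c_0\equiv c$.

Thus $af_t=B_t-c\to-c$ as $y\to\infty$, for almost every $t\in\mathcal J$. If $c\neq0$, this forces $f_u/f_t\to1$, which is impossible. This proves (S.6).

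**Proof of (S.6) under C4(b).**

Put $\omega_c(t)=P(|\varepsilon|\ge|t|-c)$. By C4(b), (S.3) and the Cauchy–Schwarz inequality,

$$\int\{1+\sigma(t)\}\,\omega_c(t)^{1/2}\,dt<\infty\quad\text{for every }c.$$

Take $\chi_1,\dots,\chi_4\in C_c^\infty(\mathbb R)$, and let $\phi_j=f*\chi_j=F*\chi_j'$. In this part, numerical subscripts are labels. Since $\int\chi_j'=0$, we have $|\phi_j|\le C\omega_c$ for some $C$ and $c$. Define

$$K(t,u)=\int\big\{\chi_1'(t-z)\chi_2'(u-z)(\phi_3\phi_4)(z)-\chi_3'(t-z)\chi_4'(u-z)(\phi_1\phi_2)(z)\big\}\,dz.$$

For larger $C$ and $c$, we have $|K|\le C\min\{\omega_c(t),\omega_c(u)\}1\{|t-u|\le c\}$. So $K$ meets the integrability condition of Lemma 3. It is a quadratic relation because convolution is commutative:

$$\iint KF_tF_u\,dt\,du=(\phi_1\phi_2)*(\phi_3\phi_4)-(\phi_3\phi_4)*(\phi_1\phi_2)=0.$$

Fix $y$, and let $\beta(z)=B_{y-z}(y)$. This function is integrable, by (S.3) and the bound $F_t(y)\{1-F_t(y)\}\le\omega_{|y|}(t)$. Put $\beta_j=\beta*\chi_j'$. Lemma 3 says that the two functions

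$$(\beta_1\phi_2+\phi_1\beta_2)*(\phi_3\phi_4)\qquad\text{and}\qquad(\beta_3\phi_4+\phi_3\beta_4)*(\phi_1\phi_2)$$

agree at $y$. Translating $\chi_3$ and $\chi_4$ together translates both functions, so they agree everywhere.

Let $\gamma(\xi)=i\xi\hat\beta(\xi)/\hat f(\xi)$, so that $\hat\beta_j=\gamma\hat\phi_j$. Taking Fourier transforms at $\zeta$ gives

$$\iint\{\gamma(\xi)+\gamma(\zeta-\xi)-\gamma(\xi')-\gamma(\zeta-\xi')\}\,\hat\phi_1(\xi)\hat\phi_2(\zeta-\xi)\hat\phi_3(\xi')\hat\phi_4(\zeta-\xi')\,d\xi\,d\xi'=0.$$

Here $\hat\phi_j=\hat f\hat\chi_j$, and $\gamma\hat f$ grows at most linearly. By density, the $\hat\chi_j$ may be arbitrary Schwartz functions. Since $\hat f$ has no zero, the continuous function in braces vanishes identically.

As $\gamma(0)=0$, the function $\gamma$ is additive and continuous, and hence linear. Therefore $\beta=a(y)f$ almost everywhere, that is, $B_t(y)=a(y)f_t(y)$ for almost every $t$. Integrating over $t\in[0,1]$ shows that $a$ is continuous. So one null set again serves for all $y$, and (S.6) follows. ∎

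### S4. Proof of Theorem 3

**(i)** For $F(y)=1-\exp(-e^y)$, put $L_{tu}(z)=e^{-t}(1-z)$. For the logistic law, put $L_{tu}(z)=e^tz+e^u(1-z)$. In both cases $L_{tu}$ is affine and positive on $[0,1)$, and

$$f_t/L_{tu}(F_t)=f_u/L_{ut}(F_u).$$

Consequently, for bounded $\chi$ and bounded $w$ with bounded support, the symmetrization of

$$w(X_1,X_2)\big[\chi(Y_1)L_{T_2T_1}(1\{Y_2<Y_1\})-\chi(Y_2)L_{T_1T_2}(1\{Y_1<Y_2\})\big]\tag{S.8}$$

is nuisance-free.

Let $s\in\mathcal S$ be orthogonal to $\mathcal U_2$. Let $w$ vary, and let $\chi$ run through a countable dense subset of $C_0(\mathbb R)$. For almost all $x,x'$, with indices $t,u$, we obtain

$$L_{ut}(F_u)A_x'+L_{ut}'A_{x'}f_t-L_{tu}(F_t)A_{x'}'-L_{tu}'A_xf_u=0$$

almost everywhere, where $L'$ denotes the slope. The left side is $L_{tu}(F_t)L_{ut}(F_u)$ times the derivative of

$$A_x/L_{tu}(F_t)-A_{x'}/L_{ut}(F_u).$$

This difference tends to zero at $-\infty$, so it vanishes. Hence $A_x/f_t=A_{x'}/f_u$, and Lemma 1 gives $s\in\mathcal N$.

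**(ii)** Let $\mathcal Z$ be the set of $d\ne0$ for which $f$, $f_d$, $F_df$ and $Ff_d$ are linearly dependent.

*Step 1: $\mathcal Z$ is countable.* Dependence means that all $4\times4$ determinants of values of these functions vanish, and the determinants are analytic in $d$. So if $\mathcal Z$ is uncountable, it contains every $d\neq0$. Suppose that it does.

Fix $d\ne0$, and let $\varphi=F_d\circ F^{-1}$. This is an increasing diffeomorphism of $(0,1)$. It is not the identity, and hence not affine. Dependence gives affine functions $L$ and $M$, neither identically zero, with $M(\varphi)=L\varphi'$. Differentiation gives $(M'-L')\varphi'=L\varphi''$. Thus $M'\ne L'$, and we normalize so that $M'-L'=1$. Then $L$ has no zero in $(0,1)$, and $\varphi''/\varphi'=1/L$.

The same holds for $\varphi\circ\varphi$, which corresponds to $2d$, with some affine function $\tilde L$. The chain rule gives $1/\tilde L=\varphi'/L(\varphi)+1/L$, that is,

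$$L/\tilde L-1=M(\varphi)/L(\varphi).$$

If $M/L$ is not constant, then $\varphi$ is a Möbius map fixing $0$ and $1$.

Otherwise $M=\kappa L$, where $\kappa\ne1$ and $L$ has a root $c\notin(0,1)$. Then $|\varphi(z)-c|=C|z-c|^\kappa$. If $c\notin\{0,1\}$, the limits at $0$ and $1$ force $|c|=|1-c|$, which is impossible. So $\varphi(z)$ is $z^\kappa$ or $1-(1-z)^\kappa$.

In all cases, $\Lambda\circ F_d-\Lambda\circ F$ is constant for one of the three links

$$\Lambda(z)=\log\frac z{1-z},\qquad-\log(-\log z),\qquad\log\{-\log(1-z)\}.$$

For each link, the values of $d$ with this property form a closed subgroup of $\mathbb R$. The three subgroups cover $\mathbb R$, so one of them equals $\mathbb R$. For that link, $\Lambda\circ F$ is affine. Hence $f$ is logistic or extreme value, contrary to assumption.

*Step 2: the form of the kernel.* Since $T$ has no atoms, $T_2-T_1\notin\mathcal Z\cup\{0\}$ almost surely. Fix covariates $x,x'$ whose indices $t,u$ have this property, and put $m(y,y')=h((x,y),(x',y'))$. For every increasing diffeomorphism $\tau$ of $\mathbb R$,

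$$\iint m(\tau(z),\tau(z'))f_t(z)f_u(z')\,dz\,dz'=0.\tag{S.9}$$

We show that $m$ is almost everywhere constant on each side of the diagonal.

Average $m(by+b',by'+b')$ over $(b,b')$, using a smooth density concentrated near $(1,0)$. This preserves (S.9), makes $m$ smooth off the diagonal, and approximates $m$ locally in $L^1$. We may therefore assume that $m$ is smooth off the diagonal.

In (S.9), replace an affine $\tau$ by $\tau+\eta_1\chi_1+\eta_2\chi_2$, where the test functions $\chi_1,\chi_2$ have disjoint supports. The mixed difference in $(\eta_1,\eta_2)$ involves only a compact set off the diagonal. Its limit yields

$$m_{12}(y,y')f_t(z)f_u(z')+m_{12}(y',y)f_t(z')f_u(z)=0$$

for all $y<y'$ and all $z<z'$, where $m_{12}$ is the mixed partial derivative. The ratio $f_t(z)f_u(z')/\{f_t(z')f_u(z)\}$ tends to one as $z'\downarrow z$, but is not identically one. Hence $m_{12}=0$ off the diagonal.

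Therefore $\partial_ym=a_\pm(y)$ and $\partial_{y'}m=b_\pm(y')$ on the half-planes $\pm(y'-y)>0$, for continuous functions $a_\pm,b_\pm$ on $\mathbb R$. The first variation of (S.9), at a translation $\tau$, now gives

$$a_+(y)\,f_t(1-F_u)+a_-(y)\,f_tF_u+b_+(y)\,f_uF_t+b_-(y)\,f_u(1-F_t)\equiv0$$

as a function of $z$, for every $y$. The four functions of $z$ are linearly independent because $u-t\notin\mathcal Z\cup\{0\}$. So $a_\pm=b_\pm=0$, as claimed.

The original $m$ is thus almost everywhere constant on each half-plane, and it has mean zero. This is the form (3.1). ∎

### S5. Proof of Theorem 4

For $\chi\in C_c^\infty(\mathbb R)$, put $\Lambda_\chi(t)=\int\chi f_t$ and

$$s_\chi=\Lambda_\chi(T)\chi'(Y)/f(\varepsilon).$$

Under the assumptions of (i), and also for normal $f$, the quantity $E(s_\chi^2\mid T)=\Lambda_\chi(T)^2\int\chi'^2/f_T$ is bounded. So $s_\chi\in\mathcal S$. It has $A_x=\Lambda_\chi(t)\chi$, which satisfies (S.2). Hence $s_\chi\perp\mathcal R_2$.

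**(i)** By Lemma 1, $\psi(\varepsilon)\in\mathcal N$. Centering $X$ therefore changes none of the information matrices, and we assume that $W=e^TX$ has mean zero. Write $Y=\eta W+\varepsilon$.

For $\chi\in C_c^\infty(\mathbb R)$, let

$$\zeta=W\chi(Y)-\int_{-\infty}^YE(W\mid Y=y)\chi'(y)\,dy.$$

Integration by parts shows that $\zeta\perp\mathcal N$. Since $f$ is Lipschitz and positive, $E(W\mid Y=y)\to0$ locally uniformly as $\eta\to0$. So $\zeta\to W\chi(\varepsilon)$ in $L^2$. By the Cauchy–Schwarz inequality,

$$e^TI^*e\ge[E\{\zeta W\psi(\varepsilon)\}]^2/E\zeta^2.$$

Letting $\eta\to0$ and then letting $\chi$ approximate $\psi$ in $L^2(F)$ gives $\liminf e^TI^*e\ge I_fEW^2$.

Next, take $\chi$ with $\int\chi f=0$ and $c=\int\chi'f\ne0$. Then $\Lambda_\chi(0)=0$ and $\Lambda_\chi'(0)=c$. For fixed $W$, the function $s_\chi/(c\eta)$ tends to $W\chi'(\varepsilon)/f(\varepsilon)$ uniformly in $\varepsilon$. Its conditional second moment is at most $CW^2$ for small $\eta$. For $|\eta W|\le1$ this follows from $|\Lambda_\chi(t)|\le C|t|$, and for $|\eta W|>1$ it follows from the assumed bound on $f(y)^2/f(y')$. So the convergence holds in $L^2$, and

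$$\limsup_{\eta\to0}e^TI_2^Re\le EW^2\cdot E\{\psi(\varepsilon)-\chi'(\varepsilon)/f(\varepsilon)\}^2.$$

The functions $\chi'/f$ are dense among the mean-zero elements of $L^2(F)$. The constraint $\int\chi f=0$ says that $\chi'/f\perp F$. The constraint $c\ne0$ says that $\chi'/f$ is not orthogonal to $f$, and $f$ is not in the span of $1$ and $F$. The admissible functions are therefore dense in $\{1,F\}^\perp$. So the infimum of the last factor is

$$12[E\{\psi(\varepsilon)F(\varepsilon)\}]^2=12\Big(\int f^2\Big)^2.$$

This proves (3.3). The right side of (3.3) equals one only if $\psi$ is proportional to $F-1/2$. In that case $f$ is proportional to $F(1-F)$, so $f$ is logistic.

**(ii)** By Lemma 1, for some locally absolutely continuous $a$,

$$\theta_0^T\ell^*=\{T+a(Y)\}(Y-T)-a'(Y)=Tb_1(Y)+b_2(Y)-T^2,$$

where $b_1=y-a$ and $b_2=ya-a'$. The functions $b_1$ and $b_2$ cannot both be essentially bounded. Otherwise we would have both $a=y+O(1)$ and $a'=y^2+O(1+|y|)$.

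If $X$ has finite support, then $\mathcal R_k$ is a finite-dimensional space of bounded functions. Since $T$ takes at least two values, $\theta_0^T\ell^*\in\mathcal R_k$ would make $b_1$ and $b_2$ bounded. This proves the second assertion.

For a general design, suppose that $\theta_0^T\ell^*\in\mathcal R_2$. Put $q=Ef_T$ and $r=E(Tf_T)=yq+q'$. These integrable functions are linearly independent, because $r=cq$ would give $Y\sim N(c,1)$ and $\operatorname{Var}(T)=0$. Orthogonality to $s_\chi$ gives

$$\int b_1\chi'\int r\chi+\int b_2\chi'\int q\chi=0\quad\text{for all }\chi\in C_c^\infty(\mathbb R).$$

By polarization, the distributional derivatives satisfy

$$b_1'\otimes r+r\otimes b_1'+b_2'\otimes q+q\otimes b_2'=0.$$

Testing one variable against functions dual to $(q,r)$ shows that $b_1'$ and $b_2'$ lie in the span of $q$ and $r$. Comparing coefficients gives $b_1'=\kappa q$ and $b_2'=-\kappa r$ for some constant $\kappa$. So $b_1$ and $b_2$ are both bounded, a contradiction.

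**(iii)** Let $s\in\mathcal S$ be orthogonal to $\mathcal R_2$. Conditioning (S.2) gives $\int A_xf_u=\int B_uf_t=\int B_tf_u$. By Lemma 2, $A_x=B_t$, so $s$ is a function of $(T,Y)$.

If $E(e^TX\mid T)=c$, then $(e^TX-c)\psi(\varepsilon)$ is orthogonal to all such $s$, and so lies in $\mathcal R_2$. It differs from $e^T\dot\ell$ by $c\psi(\varepsilon)\in\mathcal N$. Hence it equals $e^T\ell^*$. ∎

### S6. Proof of Theorem 5

**(i)** We have $\sum_\nu w_\nu(x)^2=e^{-\|x\|^2}$. By C3, the first two derivatives of $\pi_\theta(x)$ in $\theta$ are continuous and $O(1+\|x\|^2)$. This gives C1.

The $w_\nu$ span a dense subspace of $L^2(P_X^3)$. Indeed, if $\phi$ is orthogonal to all of them, the measure $\phi e^{-\|x\|^2}dP_X^3$ has an entire Laplace transform and vanishing moments, so $\phi=0$. Hence the closed span of the coordinates of $g$ is $\mathcal R_3$.

By the same density, $\mu(\theta)=0$ implies $\pi_\theta=\pi_{\theta_0}$ almost surely. Summing over the orderings with $Y_1<Y_2$ gives $G\{\theta^T(X_2-X_1)\}=G\{\theta_0^T(X_2-X_1)\}$. Since $G'>0$ and $\operatorname{Var}(X)$ is nonsingular, $\theta=\theta_0$. The same argument applied to a directional derivative shows that $D$ has rank $p$.

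Finally,

$$\partial_\theta\pi_{\theta_0}=E\Big[1\{Y_1<Y_2<Y_3\}\sum_{j=1}^3\dot\ell(Z_j)\,\Big|\,X_1,X_2,X_3\Big],$$

so $D=-E(g\dot\ell^T)$. Thus C2 holds, and Theorems 1 and 2 give the result.

**(ii)** Let $\mathcal L_n$ be the criterion (4.1), and let $\mathcal L=E\mathcal L_n$. Each summand is a 1-Lipschitz function of $\theta^T(X_j-X_i)$ that vanishes at zero. Write $\mathcal L_n$ as an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality, symmetrization and the contraction principle (Ledoux and Talagrand (1991, Thm. 4.12)) bound $E\sup_{\|\theta\|_1\le R}|\mathcal L_n-\mathcal L|$ by a constant times the expected maximum of $2p_n$ Rademacher averages of bounded variables. This is $O\{(n^{-1}\log2p_n)^{1/2}\}$.

On the ball, the linear predictors are bounded, so $G'$ is bounded away from zero at them. Hence $\mathcal L$ is strongly convex there, uniformly in $n$, and its gradient vanishes at $\theta_0$. It follows that

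$$\|\tilde\theta-\theta_0\|=O_p\{(n^{-1}\log2p_n)^{1/4}\},$$

and so $P(\hat S=S)\to1$. On this event, the procedure coincides with the triple JEL based on $X_S$, to which (i) applies. ∎
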